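# Eradication and persistence thresholds for a fractional HIV-AIDS model with general incidence and Markov-switched treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SICA model of HIV-AIDS with Caputo derivatives of order $0<\alpha<1$ and a general incidence rate, when the treatment rates follow a finite irreducible Markov chain. Let $\mathcal R_p$ be the growth factor, per generation, of the $L^p$ norm of the infected population. We prove that eradication is almost sure if $\mathcal R_{1/\alpha}<1$ and almost surely fails if $\mathcal R_{1/\alpha}>1$. In the same sense, $\mathcal R_{1/(1+\alpha)}$ is the threshold for persistence in time average. Between the two thresholds, the average prevalence vanishes but outbreaks of a fixed size recur forever. For positive treatment rates, $\alpha<1/2$ and sufficiently fast switching, both thresholds equal the spectral radius of an explicit matrix. For positive rates and $\alpha\ge1/2$, they differ at every switching speed when the antiretroviral rate alone fluctuates. Finally, for a subcritical programme with rare interruptions of mean length $\tau$, during which the infection grows at rate $\lambda$, the two transitions approach $\lambda\tau=\alpha$ and $\lambda\tau=1+\alpha$.

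**Keywords:** HIV-AIDS; Caputo derivative; Random environment; Reproduction number; Treatment interruption.

## 1 Introduction

Antiretroviral therapy (ART) suppresses the transmission of HIV only while it is delivered. Delivery depends on drug stocks, staff and funding, all of which fluctuate. A criterion for eradication should therefore allow the treatment rates to vary unpredictably.

The SICA model of Silva and Torres [1] describes the effect of ART on transmission, and a version with memory was introduced in [2]. In [3], Boukhouima et al. combine Caputo derivatives with a general incidence rate. For constant treatment they describe the global dynamics by a number $R_0$ that does not depend on the order $\alpha$. They then let the treatment rates depend on time, but study the resulting system only over a finite horizon.

Without memory, random switching is well understood. The threshold is given by the sign of a Lyapunov exponent; see Bacaër and Khaladi [4] and Benaïm and Strickler [5]. In particular, sufficiently rare interruptions of an effective programme are harmless. For Volterra systems with long memory and switching, Herrera-Marín [6] observed that control in the mean can coexist with large amplification along individual paths. To our knowledge, the thresholds of a Caputo epidemic model in a random environment have not been identified.

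Here we identify them for the controlled system of [3], with treatment driven by a finite Markov chain and $0<\alpha<1$. There are two, given by moments of orders $1/\alpha$ and $1/(1+\alpha)$. The reason for these exponents is as follows. Suppose that a stretch of poor treatment multiplies prevalence by $u$ and occurs about once in every $1/q$ units of time. Memory keeps prevalence above a multiple of $t^{-\alpha}$, so the first such stretch produces an outbreak if $uq^{\alpha}$ is large. One stretch feeds the next through a kernel of order $t^{-1-\alpha}$, so the outbreaks sustain each other if $uq^{1+\alpha}$ is large. We prove that these two mechanisms give the exact thresholds for the nonlinear model.

Several of our tools come from disordered pinning models [7], whose relation to stochastic Volterra equations is noted in [8]. The use of rare stretches is due to Bodineau and Giacomin [9], and Toninelli [10] used moments of order at least $1/(1+\alpha)$ to bound critical points. For independent scalar disorder, Cheliotis and den Hollander [11] give a variational formula for the critical point, and Mourrat [12] expresses it as a growth rate per renewal. These results are the linear counterparts of our persistence threshold. The decomposition at a long gap appears in Alexander and Zygouras [13], who also show that behaviour in probability and almost sure behaviour can differ. The special role of $\alpha=1/2$ is known there as the Harris criterion [14–16]. We know of no counterpart of the threshold of order $1/\alpha$, and our proofs invoke no theorem on pinning models.

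Section 2 presents the model and defines the numbers $\mathcal R_p$. The two threshold theorems are proved in Section 3. Section 4 computes $\mathcal R_1$ and compares the thresholds with it. Section 5 treats supply interruptions, and Section 6 concludes.

## 2 Well-posedness of the model

### 2.1 Mathematical model

Let $(\theta_t)_{t\in\mathbb R}$ be a stationary irreducible Markov chain on a finite set $\Theta$, with generator $Q$ and invariant law $\pi$. Let $\mathcal F_t$ be its history up to time $t$. For $0<\alpha<1$ we consider

$$
\begin{cases}
{}_0^CD_t^\alpha S=\Lambda-\mu S-f(S,I)I,\\
{}_0^CD_t^\alpha I=f(S,I)I-(\rho+\phi_{\theta_t}+\mu)I+\sigma_{\theta_t}A+\omega C,\\
{}_0^CD_t^\alpha C=\phi_{\theta_t}I-(\omega+\mu)C,\\
{}_0^CD_t^\alpha A=\rho I-(\sigma_{\theta_t}+\mu+d)A,
\end{cases}\tag{1}
$$

with non-negative initial data. The classes are the susceptible ($S$), the infectious ($I$), those under ART ($C$) and those with AIDS ($A$). The rates of recruitment $\Lambda$, natural death $\mu$, progression $\rho$ and default $\omega$ are positive. The AIDS death rate $d$ and the treatment rates $\phi_j,\sigma_j$ are non-negative.

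This is the control system of [3] with $v_1=\phi_{\theta_t}$ and $v_2=\sigma_{\theta_t}$. A solution is a continuous solution of the corresponding Volterra integral equation. Memory is not reset at the switching times.

Put $S_f=\Lambda/\mu$ and $E_f=(S_f,0,0,0)$. Throughout, $f:\mathbb R_+^2\to\mathbb R_+$ is locally Lipschitz, non-decreasing in $S$ and non-increasing in $I$, with

$$
f(0,I)=0,\qquad b_0:=f(S_f,0)>0 .
$$

### 2.2 Preliminary results

We write $|\cdot|$ for the $\ell^1$ norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\bar p=\min(p,1)$. Thus $\|\cdot\|_p^{\bar p}$ is subadditive. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive non-random constants, and a hat denotes the Laplace transform.

The spectral radius and spectral bound of a matrix are $\operatorname{spr}$ and $\operatorname{spb}$. If $F\ge0$ and $V$ is a non-singular M-matrix, then $\operatorname{spb}(F-V)$ has the sign of $\operatorname{spr}(FV^{-1})-1$ [17]. We call this the next-generation rule.

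For $a>0$ let $h_a(t)=E_\alpha(-at^\alpha)$ and $k_a(t)=t^{\alpha-1}E_{\alpha,\alpha}(-at^\alpha)$. These Mittag-Leffler functions are positive and decreasing, and satisfy [18]

$$
\hat k_a(s)=\frac1{s^\alpha+a},\qquad h_a(t)\asymp(1+t)^{-\alpha},\qquad k_a(t)\asymp\min(t^{\alpha-1},t^{-1-\alpha}).\tag{2}
$$

The equation ${}_0^CD_t^\alpha z=-az+g$ is equivalent to $z=z(0)h_a+k_a*g$. Since $k_a\le t^{\alpha-1}/\Gamma(\alpha)$, the Neumann series below converge locally uniformly whenever they start at a finite time.

Put $x=(I,C,A)^T$ and

$$
V_j=\begin{pmatrix}\rho+\phi_j+\mu&-\omega&-\sigma_j\\-\phi_j&\omega+\mu&0\\-\rho&0&\sigma_j+\mu+d\end{pmatrix}.
$$

Fix $c$ larger than twice every diagonal entry of every $V_j$, and let $k=ck_c$, a probability density. For $b\ge0$ define

$$
M_j=be_1e_1^T-V_j,\qquad P_j=\mathrm{Id}+M_j/c .
$$

Then $P_j\ge\frac12\mathrm{Id}$ entrywise and $\operatorname{spr}P_j=1+\operatorname{spb}(M_j)/c$. For $b=0$ we write $P_j^0$. Its column sums are at most $1-\mu/c$. The last three equations of (1) become

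$$
x=h_c\,x(0)+k*\big(P^0_\theta x+c^{-1}f(S,I)I\,e_1\big).\tag{3}
$$

**Theorem 1.** *System (1) has a unique non-negative global solution. The total population $N=S+I+C+A$ satisfies $N\le S_f+(N(0)-S_f)h_\mu$.*

*Proof.* In the term $f(S,I)I$, replace $S$ and $I$ by their projections on $[0,\max(N(0),S_f)]$. The system becomes globally Lipschitz, so Picard iteration gives a unique global solution. The Neumann series of (3) shows that $x\ge0$.

Since $f(0,I)=0$, the modified incidence equals $m(t)S(t)$, where $0\le m\le a$ for a constant $a$. Thus
$$
S=S(0)h_{\mu+a}+k_{\mu+a}*(\Lambda+(a-m)S),
$$
and $S\ge0$ for the same reason. Adding the equations gives ${}_0^CD_t^\alpha N=\Lambda-\mu N-dA$, which yields the bound on $N$. The projections are therefore inactive. Uniqueness follows from the local Lipschitz property. ∎

With $F=k_\mu*(f(S,I)I)$, the first equation and the sum of the other three give

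$$
S=S_f+(S(0)-S_f)h_\mu-F,\qquad |x|\le|x(0)|h_\mu+F.\tag{4}
$$

In particular, $\limsup_{t\to\infty}f(S,I)\le b_0$.

**Lemma 1.** *There is a kernel $G(t,s)$, which is a shift-covariant function of $\theta|_{[s,t]}$, such that*

$$
I(t)=H(t)+\int_0^tG(t,s)f(S(s),I(s))I(s)\,ds,\tag{5}
$$
$$
k_c(t-s)\le G(t,s)\le k_\mu(t-s),\qquad I(0)h_c\le H\le|x(0)|h_\mu .\tag{6}
$$

*Write $(\mathcal Gg)(t)=\int_{-\infty}^tG(t,s)g(s)\,ds$. Let $g\ge0$ vanish before $t_0$ and be non-increasing on $[t_0,\infty)$. Then $v=\sum_{n\ge0}b^n\mathcal G^ng$ satisfies*

$$
\sup_{[t,t+1]}v\le K_0\,v(t),\qquad t\ge t_0,\tag{7}
$$

*where $K_0$ depends only on $b$ and the parameters of the model.*

*Proof.* Iterating (3) gives (5), where $G(t,s)$ is the $(1,1)$ entry of

$$
\frac1c\sum_{n\ge0}\int_{t>s_1>\dots>s_n>s}k(t-s_1)P^0_{\theta_{s_1}}k(s_1-s_2)\cdots P^0_{\theta_{s_n}}k(s_n-s)\,ds_1\cdots ds_n .
$$

The term $n=0$ is $k_c(t-s)\mathrm{Id}$. The column sums of the series are at most $c^{-1}\sum_n(1-\mu/c)^nk^{*(n+1)}(t-s)$, which equals $k_\mu(t-s)$ by (2). The bounds on $H$ follow in the same way.

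For $s<t\le t'$, (2) and (6) give $G(t',s)\le k_\mu(t-s)\lesssim G(t,s)$. Hence
$$
v(t')\lesssim v(t)+\int_t^{t'}k_\mu(t'-s)v(s)\,ds,
$$
and iteration on $[t,t+1]$ gives (7). ∎

Let $Z_n=\mathcal G^n1$. The stationary process $b_0^nZ_n$ is the size of the $n$th generation descended from a unit prevalence. By (6), $c^{-n}\le Z_n\le\mu^{-n}$. For $p>0$ define

$$
r_p=\limsup_{n\to\infty}\|Z_n(0)\|_p^{1/n},\qquad \mathcal R_p=b_0r_p .\tag{8}
$$

These numbers are non-decreasing in $p$. If the treatment is frozen in state $j$, they all equal the basic reproduction number of [3],

$$
R_0(j)=b_0(V_j^{-1})_{11}=b_0\Big(\mu+\frac{\mu\phi_j}{\omega+\mu}+\frac{\rho(\mu+d)}{\sigma_j+\mu+d}\Big)^{-1}.
$$

We use two consequences of the Markov property. If $X\ge0$ is $\mathcal F_t$-measurable and $Y\ge0$ depends only on $\theta|_{[t,\infty)}$, then

$$
\mathbb E[XY]\le(\min_j\pi_j)^{-1}\,\mathbb EX\,\mathbb EY.\tag{9}
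$$

If $Y\ge0$ depends only on $\theta|_{[t+1,\infty)}$, then

$$
\mathbb E[Y\mid\mathcal F_t]\ge\iota\,\mathbb EY,\qquad \iota:=\min_{i,j}(e^Q)_{ij}>0.\tag{10}
$$

## 3 Global dynamics

We first show that the growth of a moment is produced within short windows of time, despite the unbounded memory. Put
$$
Z_n^\ell(t)=(\mathcal G^n1_{[t-\ell,\infty)})(t).
$$
This variable depends only on $\theta|_{[t-\ell,t]}$.

**Lemma 2.** *Let $p\ge1/(1+\alpha)$ and $br_p>1$. For every integer $m\ge2$ there exist $n\ge1$, $\ell\ge m$ and $u>0$ such that*

$$
q:=\mathbb P\big(b^nZ_n^\ell(0)\ge u\big)\quad\text{satisfies}\quad u^pq\ge\ell^m .\tag{11}
$$

*Proof.* Fix $\varepsilon>0$ and set $T=\lceil e^{\varepsilon n}\rceil$ and $\ell_n=2nT$. We claim that

$$
\limsup_{n\to\infty}\|Z_n^{\ell_n}(0)\|_p^{1/n}=r_p.\tag{12}
$$

Suppose first that $p>1/(1+\alpha)$. The variable $Z_n(0)$ is the integral of $\prod_iG(s_i,s_{i+1})$ over chains $0=s_0>s_1>\dots>s_n$. Chains whose gaps are all at most $2T$ contribute at most $Z_n^{\ell_n}(0)$.

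For any other chain, let $i$ be the first index with $s_i-s_{i+1}>2T$. Then $s_i\in(-lT,-(l-1)T]$ for some $1\le l\le2n$. It follows that $s_{i+1}<-(l+1)T$ and $G(s_i,s_{i+1})\le k_\mu(-lT-s_{i+1})$. Therefore

$$
Z_n(0)\le Z_n^{\ell_n}(0)+\sum_{i=0}^{n-1}\sum_{l=1}^{2n}Z_i^{lT}(0)\int_T^\infty k_\mu(v)Z_{n-i-1}(-lT-v)\,dv .
$$

By (6), $Z_{j+1}(t)\ge k_c(1)\int_{t-1}^tZ_j$. Each integral above is thus at most a constant times
$$
\sum_{v=T}^\infty v^{-1-\alpha}Z_{n-i}(-lT-v).
$$
This sum depends on the chain before time $-lT$, while $Z_i^{lT}(0)$ depends on the chain after that time. Put $w_n=\|Z_n(0)\|_p^{\bar p}$ and $\delta=(1+\alpha)\bar p-1>0$. By (9),

$$
w_n-\|Z_n^{\ell_n}(0)\|_p^{\bar p}\lesssim nT^{-\delta}\sum_{i=0}^{n-1}w_iw_{n-i}.
$$

For every $r>r_p$ we have $w_i\lesssim r^{\bar pi}$. The $n$th root of the right-hand side therefore has upper limit at most $e^{-\varepsilon\delta}r_p^{\bar p}$. This is smaller than $\limsup w_n^{1/n}=r_p^{\bar p}$, which proves (12).

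Now let $p=1/(1+\alpha)$ and $p'>p$. Since $Z_n^{\ell_n}\le\mu^{-n}$, the case already proved gives
$$
\limsup_n\big(\mathbb E\,Z_n^{\ell_n}(0)^p\big)^{1/n}\ge\mu^{p'-p}r_{p'}^{p'}\ge\mu^{p'-p}r_p^{p'}.
$$
Letting $p'\downarrow p$ gives (12) again.

Choose $1<\kappa<(br_p)^p$, and then $\varepsilon$ with $e^{\varepsilon m}<\kappa$. For infinitely many $n$, the variable $X=b^nZ_n^{\ell_n}(0)\le(b/\mu)^n$ satisfies
$$
\kappa^n\le\mathbb EX^p\le1+\sum_{i\ge0}2^{(i+1)p}\,\mathbb P(X\ge2^i).
$$
Only $O(n)$ terms are non-zero. Hence some $u=2^i$ satisfies $u^p\mathbb P(X\ge u)\gtrsim\kappa^n/n$, which gives (11) for large $n$. ∎

Next we compare the nonlinear system with linear ones.

*Upper comparison.* Suppose that $\mathcal R_p<1$, and choose $b>b_0$ with $br_p<1$. Then the stationary process $Y=\sum_nb^nZ_n$ belongs to $L^p$.

By (4), $f(S,I)\le b$ after a non-random time $t_0$. The term $H$ and the part of the integral in (5) over $[0,t_0]$ are bounded by a multiple of $g(t)=(1+t)^{-\alpha}1_{t\ge0}$. Iteration gives

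$$
I\lesssim\bar I:=\sum_{n\ge0}b^n\mathcal G^ng .\tag{13}
$$

The constant depends on the initial data, but $\bar I$ does not.

*Lower comparison.* Suppose that $p\ge1/(1+\alpha)$ and $\mathcal R_p>1$. Choose $b<b_0$ with $br_p>1$, and $\delta\in(0,S_f)$ with $f(S_f-\delta,\delta)\ge b$. Call a time *quiet* if $S\ge S_f-\delta$ and $I\le\delta$. At quiet times $f(S,I)\ge b$.

Given $m$, take $n,\ell,u,q$ from Lemma 2 and define the windows
$$
W_i=[t_i-\ell,t_i],\qquad t_i=i(\ell+1)+\ell,\qquad i\ge1.
$$
Call $W_i$ *amplifying* if $b^nZ_n^\ell(t_i)\ge u$. By (10), this has conditional probability at least $\iota q$ given the earlier windows.

Suppose that $W_i$ is amplifying, that all its times are quiet, and that
$$
H(t)+\int_0^{t_i-\ell}G(t,s)f(S,I)I\,ds\ge a\qquad\text{on }W_i .
$$
Iterating (5) gives $I\ge av$ on $W_i$, where $v=\sum_jb^j\mathcal G^j1_{[t_i-\ell,\infty)}$. Since $v(t_i)\ge u$, (7) yields

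$$
I\ge au/K_0\qquad\text{on }[t_i-1,t_i].\tag{14}
$$

**Theorem 2.**

*(i) If $\mathcal R_{1/\alpha}<1$, then almost surely every solution of (1) converges to $E_f$.*

*(ii) If $\mathcal R_{1/\alpha}>1$, there is a constant $\eta>0$ such that, almost surely, every solution with $I(0)>0$ satisfies $\limsup_{t\to\infty}I(t)\ge\eta$.*

*Proof.* (i) By (4), (7) and (13), it suffices to show that $\bar I(t)\to0$ almost surely along the integers.

The means $b^n\mathbb EZ_n(0)$ decay geometrically. We can therefore choose $n_t\asymp\log t$ such that $\mathbb E\sum_{n>n_t}b^nZ_n(t)\lesssim t^{-2}$. Split the chains $t=s_0>\dots>s_n\ge0$ contributing to $\bar I(t)$ into three classes.

- Chains with $n>n_t$ contribute $o(1)$ almost surely, because their means are summable in $t$.
- Chains with $s_n\ge t/2$ contribute at most $g(t/2)Y(t)$.
- Every remaining chain has a gap longer than $t/(2n_t)$. Bound $G$ on this gap by (6), and sum separately over the parts of the chain on either side. The total is at most $b\,k_\mu(t/(2n_t))\,Y(t)\int_0^t\bar I$.

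By stationarity, the expected kernel of $\mathcal G^n$ depends only on the difference of its arguments, and its integral is $\mathbb EZ_n(0)$. Hence
$$
\mathbb E\int_0^t\bar I\le\mathbb EY(0)\int_0^tg\lesssim t^{1-\alpha}.
$$
Markov's inequality and the Borel–Cantelli lemma along $t=2^i$ give $\int_0^t\bar I=O(t^{1-\alpha/2})$ almost surely. By (2), the third class then contributes $o(t^{-\alpha})Y(t)$. Thus, almost surely for large $t$,
$$
\bar I(t)\lesssim t^{-\alpha}Y(t)+o(1).
$$
For every $\varepsilon>0$,
$$
\sum_{t\ge1}\mathbb P\big(Y(t)>\varepsilon t^\alpha\big)\le\varepsilon^{-1/\alpha}\,\mathbb E\,Y(0)^{1/\alpha}<\infty .
$$
So $t^{-\alpha}Y(t)\to0$ almost surely, which proves (i).

(ii) Use the lower comparison with $p=1/\alpha$, and put $\eta=\delta/(1+b_0/\mu)$. For each $m$, consider the first $\lceil\ell/q\rceil$ windows. They lie in $[m,6\ell^2/q]$. The probability that none is amplifying is at most
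$$
(1-\iota q)^{\ell/q}\le e^{-\iota m}.
$$
Almost surely, one of them is therefore amplifying for every large $m$.

On this event, suppose that a solution with $I(0)>0$ has $\limsup I<\eta$. By (4), all large times are quiet. Apply (14) with $a=I(0)h_c(6\ell^2/q)$. By (2) and (11),
$$
\sup I\gtrsim I(0)\,u\,(q/\ell^2)^\alpha\ge I(0)\,\ell^{\alpha(m-2)},
$$
with a constant independent of $m$. Letting $m\to\infty$ contradicts Theorem 1. ∎

A different moment decides whether the infection is present for a positive fraction of the time.

**Theorem 3.**

*(i) If $\mathcal R_{1/(1+\alpha)}<1$, then every solution satisfies $\mathbb EI(t)\to0$, and almost surely every solution satisfies $\frac1t\int_0^tI\to0$.*

*(ii) If $\mathcal R_{1/(1+\alpha)}>1$, there is a constant $\eta>0$ such that, almost surely, every solution with $I(0)>0$ satisfies*
$$
\liminf_{t\to\infty}\frac1t\int_0^tI(s)\,ds\ge\eta .
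$$

*Proof.* (i) Let $Y^\ell=\sum_nb^n(Z_n-Z_n^\ell)$. Since $Y(0)$ is almost surely finite, $Y^\ell(0)\to0$ almost surely as $\ell\to\infty$. For $t>\ell$ we have $\bar I(t)\le g(t-\ell)Y(t)+Y^\ell(t)$. As $I$ is bounded, (13) gives, for large $t$,
$$
I(t)\lesssim\min\big(1,\ \ell^{-1}Y(t)+Y^\ell(t)\big),
$$
with a constant independent of $\ell$. The right-hand side is stationary and ergodic, and its mean tends to zero as $\ell\to\infty$. This proves the first assertion. Birkhoff's theorem gives the second.

(ii) Use the lower comparison with $p=1/(1+\alpha)$. Call a window *active* if it is amplifying and all its times are quiet. Let $i_1<i_2<\cdots$ be the active indices, and put $X_r=\int_{W_{i_r}}I>0$ and $\Delta_r=i_{r+1}-i_r$.

Points of $W_{i_r}$ and $W_{i_{r+1}}$ are at distance at most $3\ell\Delta_r$. So (14) applies to $W_{i_{r+1}}$ with $a=bk_c(3\ell\Delta_r)X_r$, and gives
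$$
X_{r+1}\ge K_1^{-1}u\,(\ell\Delta_r)^{-1-\alpha}X_r,
$$
where $K_1$ is independent of $m$ and of the initial data. By (11), we can fix $m$ so large that
$$
K_1^{-1}u\,\Big(\frac{\iota q}{4\ell}\Big)^{1+\alpha}\ge2 .
$$

Let $n_J$ be the number of active windows among the first $J$. Suppose that $n_J\ge\max(2,\iota qJ/2)$. The arithmetic mean of $\Delta_1,\dots,\Delta_{n_J-1}$ is then at most $4/(\iota q)$, and so is their geometric mean. Hence
$$
2^{n_J-1}X_1\le X_{n_J}\le\ell\sup I .
$$
This is impossible for large $J$, so eventually $n_J<\iota qJ/2$.

By the strong law for bounded martingale differences, the amplifying windows almost surely have lower density at least $\iota q$. Consequently, for all large $J$, at least $\iota qJ/4$ of the first $J$ windows contain a time that is not quiet.

At a large time $t$ that is not quiet, (4) gives $F(t)\ge\delta/2$. At all large times, $f(S,I)I\le K_2:=(b_0+1)(S_f+1)$. Choose $\varepsilon\in(0,1)$ with $K_2\int_0^\varepsilon k_\mu\le\delta/4$. Since $k_\mu$ decreases,
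$$
F(s)\ge F(t)-\delta/4\ge\delta/4,\qquad t-\varepsilon\le s\le t .
$$
These intervals are disjoint for different windows. Thus
$$
\liminf_{t\to\infty}\frac1t\int_0^tF\ge\frac{\varepsilon\delta\iota q}{16(\ell+1)}.
$$
Finally, $\int_0^tF\le\mu^{-1}\int_0^tf(S,I)I$ and $\limsup f(S,I)\le b_0$. This proves (ii), with $\eta$ independent of the initial data. ∎

**Remark 1.** If $\mathcal R_{1/(1+\alpha)}<1<\mathcal R_{1/\alpha}$ and $I(0)>0$, prevalence tends to zero in expectation and in time average. Yet it almost surely returns to a fixed positive level infinitely often.

**Remark 2.** The proof of Theorem 3(i) only needs $\mathcal R_p<1$ for some $p>0$. Applying both parts to multiples of $f$ shows that $\mathcal R_p$ is constant on $0<p\le1/(1+\alpha)$.

## 4 Computation of the thresholds

The number $\mathcal R_1$ lies between the two thresholds, and it can be computed exactly. For $\operatorname{Re}s\ge0$ put

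$$
L(s)=(s-Q^T)^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\big(\mathrm{Id}-e^{-st}e^{tQ^T}\big)\frac{dt}{t^{1+\alpha}},\qquad L=L(0).\tag{15}
$$

The off-diagonal entries of $L$ are negative, its columns sum to zero, and $L\pi=0$. By (2) and the holomorphic functional calculus, extended to $s=0$ by continuity,

$$
\int_0^\infty k(t)e^{-st}e^{tQ^T}dt=c\,(c+L(s))^{-1}.\tag{16}
$$

On $\mathbb R^3\otimes\mathbb R^\Theta$, these matrices act on the second factor. We write $\mathbf V,\mathbf M,\mathbf P$ for the block-diagonal matrices with blocks $V_j,M_j,P_j$, and $\mathbf 1$ for a vector of ones.

**Theorem 4.** *Let $\Phi=\operatorname{diag}(\phi_j)$ and $\Sigma=\operatorname{diag}(\sigma_j)$. Then $\mathcal R_1=b_0\operatorname{spr}\mathbf K$, where*
$$
\mathbf K=\Big[L+\rho+\mu+\Phi-\omega(L+\omega+\mu)^{-1}\Phi-\rho\Sigma(L+\Sigma+\mu+d)^{-1}\Big]^{-1}.
$$

*Proof.* For a bounded stationary functional $z(t)$ of the past of $\theta$, put $\bar z_j=\mathbb E[z(0);\theta_0=j]$. By the Markov property,
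$$
\mathbb E[z(-t);\theta_0=j]=(e^{tQ^T}\bar z)_j .
$$
The process $Z_{n+1}$ is the first component of the bounded stationary solution of $z=k*(P^0_\theta z+c^{-1}Z_ne_1)$ on $\mathbb R$. Taking these expectations and using (16) gives
$$
(L+\mathbf V)\bar z=e_1\otimes\bar Z_n .
$$
The matrix $L+\mathbf V$ has non-positive off-diagonal entries and positive column sums, so it is a non-singular M-matrix. Eliminating the second and third components gives $\bar Z_{n+1}=\mathbf K\bar Z_n$ with $\mathbf K\ge0$. Hence $\mathbb EZ_n(0)=\mathbf 1^T\mathbf K^n\pi$, and Gelfand's formula concludes the proof. ∎

Whether this explicit number can govern the whole dynamics depends on the position of $\alpha$ relative to $1/2$.

**Theorem 5.** *Assume that $\phi_j,\sigma_j>0$ for all $j$.*

*(i) Let $\alpha<1/2$, and replace $Q$ by $\nu Q$. For all sufficiently large $\nu$,*
$$
\mathcal R_{1/(1+\alpha)}=\mathcal R_1=\mathcal R_{1/\alpha}.
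$$

*(ii) Let $\alpha\ge1/2$, and suppose that*
$$
\min_jR_0(j)<\mathcal R_1<\max_jR_0(j).\tag{17}
$$
*Then $\mathcal R_p>\mathcal R_1$ for every $p>1$. In particular, $\mathcal R_{1/(1+\alpha)}<\mathcal R_{1/\alpha}$. Condition (17) holds for every irreducible $Q$ if $\sigma_j$ is constant in $j$ and $\phi_j$ is not.*

We first introduce a linear process, which will also be used in Section 5. Its construction does not require positive treatment rates. For $b>0$, let $y$ be the Neumann series of
$$
y(t)=\mathbf 1+\int_{-\infty}^tk(t-s)P_{\theta_s}y(s)\,ds .
$$
It is stationary. It is also the increasing limit of the *truncated solutions*, for which the integral starts at a finite time.

Let $y^0$ denote this process for $b=0$, so that $1\le y_1^0\le|y^0|\le3c/\mu$. Expanding in powers of $b$ gives $y_1=\sum_nb^n\mathcal G^ny_1^0$ and $|y|\le|y^0|+bk_\mu*y_1$. Therefore

$$
\|y(0)\|_p<\infty\ \Rightarrow\ br_p\le1\quad(p>0),\qquad br_p<1\ \Rightarrow\ \|y(0)\|_p<\infty\quad(p\ge1).\tag{18}
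$$

For $y$ or a truncated solution, let $a_r(t)$ be $\mathbf 1$ plus the part of the integral over $s<r$. Since $k$ decreases, for $t\ge r$ we have

$$
y(t)=a_r(t)+\int_r^tk(t-s)P_{\theta_s}y(s)\,ds,\qquad a_r(t)\le y(r).\tag{19}
$$

Iterating (19), and using $(1*k^{*n})(t)\le e^{\lambda't}\hat k(\lambda')^n$ for $\lambda'\ge0$, gives

$$
\sup_{[r,r+1]}|y|\lesssim|y(r)|,\tag{20}
$$
$$
|y(t)|\lesssim e^{\lambda'(t-r)}|y(r)|\quad\text{if }\theta=j\text{ on }(r,t)\text{ and }\operatorname{spb}M_j<(\lambda')^\alpha.\tag{21}
$$

Finally, put $\mathbf k(t)=k(t)e^{tQ^T}\mathbf P$ and $\mathbf U=\sum_{n\ge1}\mathbf k^{*n}$. Let $z=a+k*(P_\theta z)$ on $[0,\infty)$, with a bounded non-random forcing $a\ge0$. Given $\theta_0=j$, the vector with components $\mathbb E[z(t);\theta_t=i]$ solves a renewal equation with kernel $\mathbf k$. Hence

$$
\mathbb E\big[|z(t)|\,\big|\,\theta_0=j\big]=|a(t)|+\int_0^t\mathbf 1^T\mathbf U(t-s)\big[a(s)\otimes e^{sQ^T}e_j\big]\,ds.\tag{22}
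$$

*Proof of Theorem 5.* Put $b_1=1/r_1\le c$. By Theorem 4 and the next-generation rule, the irreducible matrix $\mathbf M-L$ has spectral bound zero at $b=b_1$. Let $\psi$ and $\chi$ be its positive left and right null vectors.

By (16), $\hat{\mathbf k}(0)\chi=\chi$ at $b=b_1$. For $b\le b_1$ and $s>0$ we thus have $\hat{\mathbf k}(s)\chi<\chi$. So the series for $\hat{\mathbf U}$ converges when $\operatorname{Re}s>0$, and

$$
\hat{\mathbf U}(s)=(L(s)-\mathbf M)^{-1}c\,\mathbf P.\tag{23}
$$

**(i)** In this part, the constants hidden in $\lesssim$ are independent of $\nu\ge1$ and of $b<b_1$.

*Step 1: a bound on $\hat{\mathbf U}$.* We first check that the entries of $\psi$ are comparable, uniformly in $\nu$. At $b=b_1$, the diagonal entries of $L-\mathbf M$ are $O(\nu^\alpha)$, while the off-diagonal entries of $L$ have modulus $\asymp\nu^\alpha$. Thus $\psi(L-\mathbf M)=0$ makes entries belonging to the same compartment comparable. Multiplying this identity by $e_i\otimes\pi$ gives $\psi\mathbf M(e_i\otimes\pi)=0$. Since the transitions $I\leftrightarrow C$ and $I\leftrightarrow A$ have positive rates, entries of different compartments are comparable too.

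Let $p_*=\inf_{t\ge0,j}(e^{tQ})_{jj}>0$, which is unchanged when $Q$ is scaled. By (15),
$$
|L(s)_{ij}|\le-L_{ij}\quad(i\ne j),\qquad \operatorname{Re}L(s)_{jj}\ge L_{jj}+p_*\operatorname{Re}s^\alpha .
$$
Moreover $\psi(L-\mathbf M)\ge0$ for $b\le b_1$. In the $\ell^1$ norm with weights $\psi$, the triangle inequality now gives
$$
|(L(s)-\mathbf M)z|_\psi\ge p_*\operatorname{Re}s^\alpha\,|z|_\psi .
$$
Since $\operatorname{Re}s^\alpha\ge\cos(\alpha\pi/2)|s|^\alpha$, (23) shows that $U=\mathbf 1^T\mathbf U\mathbf 1$ satisfies $|\hat U(s)|\lesssim|s|^{-\alpha}$.

Choose $\gamma>0$ such that $|e^{\nu tQ^T}(e_i-e_j)|\lesssim e^{-\gamma\nu t}$, and let $\kappa=U*e^{-\gamma\nu(\cdot)}$. For every $\varepsilon>0$,
$$
|\hat\kappa(\varepsilon+\mathrm i\zeta)|\lesssim|\zeta|^{-\alpha}(|\zeta|+\nu)^{-1}.
$$
The right-hand side is integrable, and it is square integrable because $\alpha<1/2$. Fourier inversion and Plancherel's theorem give, as $\varepsilon\downarrow0$,

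$$
\sup\kappa\lesssim\nu^{-\alpha},\qquad\nu\int_0^\infty\kappa^2\lesssim\nu^{-2\alpha}.\tag{24}
$$

*Step 2: a martingale estimate.* Let $w$ be the truncated solution started at time $0$, let $p=1/\alpha>2$, and fix $t$. By (19) and (22), for $0\le r\le t$ we have $\mathbb E[|w(t)|\mid\mathcal F_r]=\Psi(r,\theta_r)$, where
$$
\Psi(r,j)=|a_r(t)|+\int_r^t\mathbf 1^T\mathbf U(t-s)\big[a_r(s)\otimes e^{\nu(s-r)Q^T}e_j\big]\,ds .
$$
Each $\Psi(\cdot,j)$ is continuous and adapted, and
$$
|\Psi(r,i)-\Psi(r,j)|\lesssim|w(r)|\,\kappa(t-r).
$$

A martingale in the filtration of a finite chain has no continuous martingale part. Hence $\Psi(t,\theta_t)-\Psi(0,\theta_0)$ is the integral of $\Psi(r,j)-\Psi(r,\theta_{r-})$ against the compensated jump measure of $\theta$, whose rates are $O(\nu)$.

For $p\ge2$, the $p$th moment of such an integral, with integrand $\mathsf H$ and compensator $\mathsf n$, is at most a constant times $\mathbb E(\int\mathsf H^2d\mathsf n)^{p/2}+\mathbb E\int|\mathsf H|^pd\mathsf n$ [19]. By Minkowski's inequality and (24),
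$$
\big\|\,|w(t)|-\Psi(0,\theta_0)\big\|_p\lesssim\Big[\Big(\nu\!\int\kappa^2\Big)^{1/2}+\Big(\nu\!\int\kappa^p\Big)^{1/p}\Big]\sup_{r\le t}\|w(r)\|_p\lesssim\nu^{-\alpha}\sup_{r\le t}\|w(r)\|_p .
$$

The supremum is finite by (20). Also $\Psi(0,\theta_0)\le\mathbb E|y(0)|/\min_j\pi_j$, which is finite by (18). For $\nu$ large, independently of $b$, we can absorb the right-hand side and obtain $\sup_t\|w(t)\|_p<\infty$.

Stationarity and monotone convergence give $\|y(0)\|_p<\infty$ for all $b<b_1$. By (18), $r_{1/\alpha}=r_1$. Hölder's inequality gives $r_1\le r_{1/(1+\alpha)}^{\,a}\,r_{1/\alpha}^{\,1-a}$ for some $a\in(0,1)$. Hence $r_{1/(1+\alpha)}=r_1$ as well.

**(ii)** It suffices to treat $1<p\le2$. Suppose that $r_p=r_1$. Then $y(0)\in L^p$ for every $b<b_1$.

By (17) and the next-generation rule, there are states $j_\pm$ and a number $b'<b_1$ such that
$$
\operatorname{spb}M_{j_-}<0<\operatorname{spb}M_{j_+}\qquad\text{for }b'\le b\le b_1.
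$$
The constants below are uniform in $b\in[b',b_1)$: lower bounds use the matrices at $b'$, and upper bounds use those at $b_1$.

*Step 1: two treatment histories.* By (20), $|y(0)|\lesssim\int_{-1}^0|y|\lesssim|a_0(1)|$. Also $a_0\ge a_0(1)$ on $[0,1]$, and the entrywise minimum of the $P_j$ has a strictly positive square. Two iterations of (19) therefore give

$$
y\gtrsim|y(0)|\,\mathbf 1\qquad\text{on }[1,2].\tag{25}
$$

For $T>3$ and $j\in\Theta$, let
$$
\Omega_j^\pm=\{\theta=j_\pm\text{ on }[1,T-1],\ \theta_T=j\}.
$$
Their conditional probabilities given $\mathcal F_0$ are bounded below by a positive constant depending on $T$. The interval $[0,T]$ passes to later times the forcing
$$
B(t)=\int_0^Tk(T+t-s)P_{\theta_s}y(s)\,ds .
$$
Put $\tilde k(t)=(1+t)^{-1-\alpha}$. On $\Omega_j^-$, (20) and (21) give $|y|\lesssim|y(0)|$ on $[0,T]$, uniformly in $T$. Hence
$$
B\lesssim T\,|y(0)|\,\tilde k\,\mathbf 1\qquad\text{on }\Omega_j^- .
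$$

Choose $T_0$ such that $\vartheta:=\operatorname{spr}(P_{j_+})\int_0^{T_0}k>1$, and let $n=\lfloor(T-3)/T_0\rfloor$. On $\Omega_j^+$, iterate (19) $n$ times, keeping only the chains that originate in $[1,2]$ and have gaps at most $T_0$. By (25) and the Perron–Frobenius theorem, $\int_1^{T-1}y\gtrsim\vartheta^n|y(0)|\mathbf 1$. Hence
$$
B\gtrsim T^{-1-\alpha}\vartheta^n\,|y(0)|\,\tilde k\,\mathbf 1\qquad\text{on }\Omega_j^+ .
$$

We can thus fix $T$ and a constant $K_3$ such that

$$
B\le K_3|y(0)|\tilde k\mathbf 1\ \text{ on }\Omega_j^-,\qquad B\ge(K_3+2)|y(0)|\tilde k\mathbf 1\ \text{ on }\Omega_j^+.\tag{26}
$$

*Step 2: a lower bound on martingale differences.* Let $u_j(t)$ be the quantity (22) for the forcing $\tilde k\mathbf 1$, and let $u=\sum_j\pi_ju_j$.

The process $y(T+\cdot)$ is the sum of the responses to $a_0(T+\cdot)$ and to $B$. By (22), the first response contributes to $\mathbb E[|y(T+t)|\mid\mathcal F_T]$ a term $\Xi(\theta_T)$, where each $\Xi(j)$ is $\mathcal F_0$-measurable. By (26), this conditional expectation is at most $\Xi(j)+K_3|y(0)|u_j(t)$ on $\Omega_j^-$, and at least $\Xi(j)+(K_3+2)|y(0)|u_j(t)$ on $\Omega_j^+$.

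Consequently, given $\mathcal F_0$, the difference
$$
\Delta(t)=\mathbb E\big[|y(T+t)|\mid\mathcal F_T\big]-\mathbb E\big[|y(T+t)|\mid\mathcal F_0\big]
$$
has modulus at least $|y(0)|u_j(t)$ throughout one of these two events. This holds for every $j$, so
$$
\|\Delta(t)\|_p\gtrsim\|y(0)\|_p\,u(t).
$$

Fix $t\in[0,T)$. By stationarity, the martingale differences
$$
D_n=\mathbb E\big[|y(t)|\mid\mathcal F_{-nT}\big]-\mathbb E\big[|y(t)|\mid\mathcal F_{-(n+1)T}\big],\qquad n\ge0,
$$
have the laws of $\Delta(t+nT)$. The reverse Minkowski inequality in $L^{p/2}$ and Burkholder's square function inequality [20] give
$$
\sum_n\|D_n\|_p^2\le\Big\|\Big(\sum_nD_n^2\Big)^{1/2}\Big\|_p^2\lesssim\|y(0)\|_p^2 .
$$
Thus $\sum_nu(t+nT)^2\lesssim1$. Integrating over $t\in[0,T)$ and letting $b\uparrow b_1$, we find that $u\in L^2(0,\infty)$ at $b=b_1$. By the Cauchy–Schwarz inequality applied to the tail of $u$, it follows that $\hat u(s)=o(s^{-1/2})$ as $s\downarrow0$.

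*Step 3: contradiction.* At $b=b_1$, the entries of $\hat{\mathbf k}(0)-\hat{\mathbf k}(s)$ are $O(1-\hat k(s))=O(s^\alpha)$. Hence $\hat{\mathbf k}(s)\chi\ge(1-O(s^\alpha))\chi$. Summing the geometric series and using (22) gives $\hat u(s)\gtrsim s^{-\alpha}$ for small $s$. As $\alpha\ge1/2$, this contradicts Step 2.

It remains to verify (17) when $\sigma_j=\sigma$. The row vector
$$
v=\Big(1,\ \frac{\omega}{\omega+\mu},\ \frac{\sigma}{\sigma+\mu+d}\Big)
$$
satisfies $vV_j=(b_0/R_0(j))e_1^T$. Multiplying $(L-\mathbf M)\chi=0$ by $v\otimes\mathbf 1^T$ gives
$$
\sum_j\chi_{1,j}\big(R_0(j)^{-1}-\mathcal R_1^{-1}\big)=0 .
$$
The weights are positive, and $R_0(j)$ is strictly decreasing in $\phi_j$. This proves (17). ∎

## 5 Application to treatment interruptions

Let $\Theta=\{0,1\}$, where state $1$ is regular supply and state $0$ is an interruption. Interruptions begin at rate $\varepsilon$ and have mean duration $\tau$. The treatment rates may vanish, and we assume that
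$$
R_0(1)<1<R_0(0).
$$

Let $G_0(t-s)$ be the kernel of Lemma 1 when the treatment is frozen in state $0$. Then $\hat G_0(s)=((s^\alpha+V_0)^{-1})_{11}$. The growth rate during an interruption is the unique $\lambda>0$ with $b_0\hat G_0(\lambda)=1$. By the next-generation rule,
$$
\lambda=z_0^{1/\alpha},\qquad z_0=\operatorname{spb}(b_0e_1e_1^T-V_0).
$$

**Theorem 6.** *Under these assumptions, let $p\ge1/(1+\alpha)$.*

*(i) If $p\lambda\tau>1$, then $\mathcal R_p>1$ for every $\varepsilon>0$.*

*(ii) If $p\lambda\tau<1$, then $\mathcal R_p<1$ for all sufficiently small $\varepsilon$.*

*Proof.* (i) The function $b_0e^{-\lambda t}G_0(t)$ is a probability density with finite mean $m>0$. Let $0<\delta<m$ and $\ell=n(m+\delta)$. By the law of large numbers,
$$
b_0^n\int_0^\ell G_0^{*n}\ge\tfrac12e^{\lambda n(m-\delta)}
$$
for large $n$. With probability $\pi_0e^{-\ell/\tau}$, the chain stays in state $0$ on $[-\ell,0]$, and then $Z_n(0)\ge\int_0^\ell G_0^{*n}$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives
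$$
\log\mathcal R_p\ge m\Big(\lambda-\frac1{p\tau}\Big)>0 .
$$

(ii) Increasing $p$ slightly, we may assume that $p>1/(1+\alpha)$. Choose $\lambda'>\lambda$ with $p\lambda'\tau<1$. Then choose $b>b_0$ with $\operatorname{spb}M_1<0$ and $\operatorname{spb}M_0<(\lambda')^\alpha$. By (18), it suffices to prove that $y(0)\in L^p$ for small $\varepsilon$.

Number the interruptions backwards from time $0$. Let $\ell_1,\ell_2,\dots$ be their lengths within $(-\infty,0]$, and let $\gamma_i$ be the gap between interruptions $i$ and $i+1$. These variables are independent and exponential, with means $\tau$ and $1/\varepsilon$ respectively. In particular, $\xi_i=(1+\ell_i)e^{\lambda'\ell_i}$ belongs to $L^p$.

Let $w$ be the truncated solution started at the beginning of interruption $J$. Let $X_i$ be the value of $|w|$ at the beginning of interruption $i\le J$, so that $X_J=3$. The constants below do not depend on $J$ or $\varepsilon$.

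For some $\vartheta\in(0,1)$, the entries of $P_1^n$ are $O(\vartheta^n)$. Moreover, $\sum_{n\ge0}\vartheta^nk^{*(n+1)}=ck_{c(1-\vartheta)}\lesssim k$. Writing $P_\theta=P_1+(P_0-P_1)1_{\theta=0}$ and iterating the first term gives
$$
|w(t)|\lesssim1+\int^tk(t-s)\,|w(s)|\,1_{\theta_s=0}\,ds .
$$
By (2) and (21), it follows that
$$
X_i\lesssim1+\sum_{j=i+1}^J\frac{\xi_jX_j}{(1+\gamma_i+\dots+\gamma_{j-1})^{1+\alpha}},\qquad |w(0)|\lesssim1+\sum_{j=1}^J\frac{\xi_jX_j}{(1+\gamma_1+\dots+\gamma_{j-1})^{1+\alpha}} .
$$

The variable $X_j$ depends only on $\gamma_j,\ell_{j+1},\gamma_{j+1},\dots$. The three factors of each summand are therefore independent, and
$$
\|X_i\|_p^{\bar p}\lesssim1+\kappa(\varepsilon)\max_{j>i}\|X_j\|_p^{\bar p},\qquad \kappa(\varepsilon)=\sum_{n\ge1}\big\|(1+\gamma_1+\dots+\gamma_n)^{-1-\alpha}\big\|_p^{\bar p}.
$$

For $\varepsilon=1$, the negative moments of the gamma law show that the $n$th term is $O(n^{-(1+\alpha)\bar p})$, which is summable. Each term decreases to zero with $\varepsilon$, so $\kappa(\varepsilon)\to0$. For small $\varepsilon$, downward induction bounds $\|X_i\|_p$, and hence $\|w(0)\|_p$, uniformly in $J$. Letting $J\to\infty$ gives $y(0)\in L^p$. ∎

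Together with Theorems 2 and 3, this gives three almost sure regimes for solutions with $I(0)>0$.

| Condition | Outcome | Range of $\varepsilon$ |
|---|---|---|
| $\lambda\tau<\alpha$ | eradication | sufficiently small |
| $\alpha<\lambda\tau<1+\alpha$ | infinitely many outbreaks, zero time average | sufficiently small |
| $\lambda\tau>1+\alpha$ | persistence in time average | all $\varepsilon>0$ |

**Corollary 1.** *In this two-state model, suppose that $z_0\tau>2$ and that $\varepsilon$ is sufficiently small. For $\alpha=1$, the infection almost surely dies out exponentially fast. For the same parameter values and every $\alpha<1$ close enough to $1$, it almost surely persists in time average whenever $I(0)>0$.*

*Proof.* For $\alpha$ close to $1$ we have $z_0^{1/\alpha}\tau>1+\alpha$, so Theorems 6 and 3 give persistence.

Let $\alpha=1$, and choose $b>b_0$ with $\operatorname{spb}M_1<0$. The positive row vector $v=-\mathbf 1^TM_1^{-1}$ satisfies $vM_j\le a_jv$ for constants $a_0$ and $a_1$, with $a_1<0$. For large $t$ we have $f(S,I)\le b$, and hence $(vx)'\le a_{\theta_t}\,vx$. When $\varepsilon$ is small, $\pi_0a_0+\pi_1a_1<0$. The ergodic theorem gives exponential decay. ∎

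As an illustration, take the Moroccan parameters of [3], for which $b_0=0.755\times2.19$, $\mu=1/74.02$ and $\rho=0.1$. A complete interruption, $\phi_0=\sigma_0=0$, gives $z_0=b_0-\rho-\mu\approx1.540$. The critical mean durations for rare interruptions, in years, are as follows.

| $\alpha$ | $\lambda$ | Eradication fails above $\alpha/\lambda$ | Persistence above $(1+\alpha)/\lambda$ |
|---|---|---|---|
| $\alpha\uparrow1$ | 1.54 | 0.65 | 1.30 |
| 0.85 | 1.66 | 0.51 | 1.11 |
| 0.70 | 1.85 | 0.38 | 0.92 |
| 0.30 | 4.22 | 0.07 | 0.31 |

These values do not depend on the regular treatment rates, provided that $R_0(1)<1$. With the remaining parameters of [3], that condition needs $\phi_1$ of about $12$ or more, far above the value $1$ used there. The table therefore describes a hypothetical programme.

## 6 Conclusion

With constant treatment, the reproduction number of the fractional SICA model does not depend on the order of the derivative. With treatment driven by a finite Markov chain and $0<\alpha<1$, we have shown that the order selects which moments govern the dynamics. The moment of order $1/\alpha$ decides eradication, and the moment of order $1/(1+\alpha)$ decides persistence in time average. The incidence function enters both thresholds only through $f(\Lambda/\mu,0)$.

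In the two-state model, once the mean duration of interruptions exceeds $\alpha/\lambda$, neither making them rarer nor strengthening treatment between them restores eradication. The classical model has no such obstruction, and its long-term behaviour need not be recovered as $\alpha\uparrow1$. These effects come from the power-law tail of the Caputo kernel, so they should be taken into account when that kernel is chosen to fit data.

The critical cases $\mathcal R_{1/\alpha}=1$ and $\mathcal R_{1/(1+\alpha)}=1$ are not decided here. We also have no closed formula for the thresholds outside the regimes of Theorems 5(i) and 6.
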